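# Fair $k$-Center Clustering in Doubling Metrics in Near-Linear Time for Every $k$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In fair $k$-center clustering, points carry one or more colors, and the share of each color in each cluster must lie in a given range. Coreset-based algorithms for this problem run a linear program that distributes the weights of a few representative points among the centers. They are fast only when $k$ is small. We ask what this distribution step really costs, and find that the answer depends on whether the coreset is measured by its *size* or by its *weight*. In terms of size, the step is essentially as hard as general linear programming, even with 16 colors, constant dimension, and arbitrary constant losses in radius and fairness. In terms of weight, it takes near-linear time. As a consequence, for a constant number of colors and constant doubling dimension, we obtain a $(3+\varepsilon)$ approximation with constant additive violation in $O(n\log^2 n)$ expected time on $n$ points, for every $k$.

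## 1 INTRODUCTION

The $k$-center problem asks for $k$ centers, and an assignment of the input points to them, minimizing the largest distance between a point and its center. When the points describe individuals, one may also require each protected group to be suitably represented in each cluster [11]. Points can then no longer be sent to their nearest centers. For general representation constraints, the assignment is usually found by solving and rounding a linear program (LP) [6, 8, 16].

Ceccarello, Pietracaprina and Pucci [9] make this approach scalable in doubling metrics. They replace the $n$ input points by a weighted coreset, of size $O(k)$ when the other parameters are constant, and solve the LP on the coreset. This gives a $(3+\varepsilon)$ approximation in time linear in $n$ for *fixed* $k$. When many clusters are wanted, say $k=n^{0.9}$, the LP is again the bottleneck.

This LP looks special. It has a few constraints per center, it moves weight over short distances in a low-dimensional space, and it only has to be solved up to a constant additive error. Do these features make it easier than a general LP? We show that the geometry alone does not. Together with the additive error, however, it allows an algorithm that spends about $w$ steps on a coreset point of weight $w$, and the weights add up to $n$.

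### 1.1 Our contribution

Let $\Gamma$ be the set of colors, $\Delta$ the largest number of colors on a point, and $D$ the doubling dimension. We prove two results.

- **Near-linear time for every $k$.** For constant $|\Gamma|$, $\varepsilon$ and $D$, a randomized algorithm computes a $(3+\varepsilon)$ approximation with additive violation $3\Delta+4$ in $O(n\log^2 n)$ expected time. The bound depends neither on $k$ nor on the aspect ratio. (Theorem 4.7 gives the dependence on all parameters.)
- **Weighted instances encode linear programming.** Suppose that weighted instances with 16 colors, in every fixed Euclidean dimension, admit a constant approximation with constant violation in time near-linear in the number of weighted points. Then sparse LPs of size $N$ can be solved to high accuracy in time $N^{1+\theta}$, for every $\theta>0$. (Theorem 5.2 and Corollary 5.3 give the precise statements.)

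The approximation factor is that of [9], and the violation is never larger than their $4\Delta+3$. To our knowledge, no constant approximation with constant violation was known to run in near-linear time for all $k$ under general range constraints, even in the plane. Our results are theoretical, and we make no claim about practical performance.

**Structure of the paper.** Earlier work is discussed in Section 2, and notation is fixed in Section 3. Section 4 presents the algorithm and Section 5 the reduction.

## 2 RELATED WORK

Chierichetti et al. [11] introduced fair clustering for two colors. Bercea et al. [8] treat color-specific ranges, and obtain a 3 approximation with small violation from an LP with $\Theta(n^2)$ variables. Bera et al. [6] allow several colors per point, using $nk$ variables and violation $4\Delta+3$. For one color per point, both papers achieve smaller violations than ours. Harb and Lam [16] shrink the LP by merging interchangeable points, and coreset versions appear in [7, 9]. For unrestricted $k$, the algorithm of [9] spends $\Omega(nk)$ time on its coreset, and its LP may have $\Theta(k^2)$ variables.

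Backurs et al. [4] achieve near-linear time for Euclidean fair $k$-median, with two colors and a logarithmic approximation factor. Kar, Roy and Sahu [19] study Euclidean fair $k$-center in the different regime of subexponential parameterized time.

Even an LP with $O(k)$ nonzero entries, such as the one we construct, does not yield our bound through standard solvers. Interior point methods take about $k^{2.37}$ time [12]. The first-order methods of Sherman [20], Sidford and Tian [21], and Jambulapati and Tian [18] pay the size of the program times the largest row norm divided by the error. This product can be of order $kn$, since one cluster may hold a constant fraction of the weight.

The elementary step of our solver is a randomized primal-dual coordinate step with extrapolation, as in Chambolle et al. [10] and Alacaoglu, Fercoq and Cevher [1]. We combine it with a rule that resets and reweights individual constraints, in the spirit of multiplicative weights [2]. Our rounding is the Beck–Fiala method [5], a variant of which is used in [6], made local by ball growing [3].

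Finally, Itai [17] reduced linear programming to two-commodity flow, and Ding, Kyng and Zhang [13] made the reduction near-linear. Our second result is of the same kind. It is distinct from the NP-hardness of exactly fair assignment [8], since it concerns the relaxed problem, which is solvable in polynomial time.

## 3 PRELIMINARIES

Let $S$ be a set of $n\ge2$ points with metric $d$. We take $D\geq1$ such that every ball of $S$ is covered by $2^D$ balls of half its radius. Each $x\in S$ has a *color combination* $col(x)\subseteq\Gamma$ of size at most $\Delta$, where $\Delta\ge1$. The family of combinations occurring in $S$ is denoted by $C_S$.

A clustering consists of a set $C\subseteq S$ of at most $k$ centers and a map $\phi:S\to C$. Its *radius* is $\max_x d(x,\phi(x))$. Let $Z_c$ be the number of points assigned to $c$, and $Z_{c,\ell}$ the number of those having color $\ell$. Given $0\le\beta_\ell\le\alpha_\ell\le1$, the clustering has *additive violation* $\lambda$ if

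$$\beta_\ell Z_c-\lambda\le Z_{c,\ell}\le\alpha_\ell Z_c+\lambda\qquad\forall c\in C,\ \ell\in\Gamma. \tag{1}$$

It is *fair* if (1) holds with $\lambda=0$, and $OPT_{fair}$ is the least radius of a fair clustering.

A union of fair clusters is fair, so a fair clustering exists exactly when $S$ is fair as a single cluster. Also, $OPT_{fair}=0$ exactly when $k\ge n$ and all singletons are fair. Both conditions are checked in $O(n|\Gamma|)$ time, and we assume $0<OPT_{fair}<\infty$.

Let $T$ be a set of colored points, possibly sharing locations, with positive integer weights $w(t)$. A *distribution* of $T$ to $C$ is a family of numbers $z_{t,c}\ge0$ with $\sum_c z_{t,c}=w(t)$. Its radius is the largest $d(t,c)$ with $z_{t,c}>0$. Its violation is defined by (1), with

$$Z_c=\sum_t z_{t,c},\qquad Z_{c,\ell}=\sum_{t:\,\ell\in col(t)}z_{t,c}.$$

We charge unit time for a distance evaluation, an arithmetic operation on reals, and a uniformly random index. We use the following result of Har-Peled and Mendel [15, Theorem 5.3].

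FACT 1. *For $\delta\in(0,1/10]$, one can compute in expected time $2^{O(D)}n\log n+\delta^{-O(D)}n$ a weighted graph $G$ on $S$ with $\delta^{-O(D)}n$ edges, whose shortest-path metric satisfies $d\le d_G\le(1+\delta)d$.*

The usual packing bound carries over to $d_G$.

FACT 2. *Let $0<s\le r$. A set of points at pairwise $d_G$-distance greater than $s$, all within $d_G$-distance $r$ of one point, has size at most $(8r/s)^D$.*

PROOF. Under $d$, the points lie in a ball of radius $r$ and are more than $s/2$ apart. Applying the doubling property $\lceil\log_2(4r/s)\rceil$ times covers this ball by at most $(8r/s)^D$ balls of radius at most $s/4$. Each contains at most one of the points. □

## 4 NEAR-LINEAR TIME ALGORITHM

Fix $\varepsilon\in(0,1)$, set $\delta=\varepsilon/10$, and compute the graph $G$ of Fact 1. Let $OPT_G\le(1+\delta)OPT_{fair}$ be the optimal fair radius under $d_G$.

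The algorithm searches over guesses $R$ of $OPT_G$. For each guess, Step 1 builds centers and a weighted coreset, and Step 2 looks for a fractional distribution with violation 1. For the smallest successful guess, Step 3 rounds the distribution and assigns the input points.

### 4.1 Step 1: Centers and coreset

The experiments in [9] show that the fair radius can be much larger than the unconstrained one. In that case, a point may be within reach of many of the $k$ greedy centers used there. To keep the LP sparse, we choose both the centers and the coreset at the scale of $R$.

An *$r$-net* is computed by scanning $S$. Each point found unmarked is selected, and marks all points within $d_G$-distance $r$ by a truncated run of Dijkstra's algorithm. The selected points are more than $r$ apart, and every point is within $r$ of one of them.

Let $C$ be a $2R$-net. If $|C|>k$, the guess fails. Otherwise, compute a $\delta R$-net. The *proxy* $\pi(x)$ of $x\in S$ is a copy, with colors $col(x)$, of the point of this net that first marked $x$. The coreset is $T=\pi(S)$, with weights $w(t)=|\pi^{-1}(t)|$. The centers available to $t\in T$ are

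$$C_t=\{c\in C: d_G(t,c)\le(3+\delta)R\}.$$

Each $C_t$ is nonempty, and each center $c$ belongs to $C_{\pi(c)}$. For the rest of this section, distributions have variables $z_{t,c}$ only for $c\in C_t$. Let $g$ be the largest number of sets $C_t$ containing the same center.

LEMMA 4.1. *We have $|C_t|\le16^D$ and $g\le|C_S|(32/\delta)^D$. Step 1 takes time $\delta^{-O(D)}n\log n+O(n|\Gamma|)$.*

PROOF. The two bounds follow from Fact 2 with $r=4R$, taking $s=2R$ and $s=\delta R$ respectively. The sets $C_t$ are found by a truncated Dijkstra run from each center. By Fact 2, each vertex is reached in $2^{O(D)}$ runs overall, including those that build the nets. Hence each edge is scanned $2^{O(D)}$ times, at cost $O(\log n)$ each. Equal proxies are grouped by radix sort. □

LEMMA 4.2. *If $R\ge OPT_G$, then $|C|\le k$ and $T$ has a fair distribution.*

PROOF. Consider an optimal fair assignment $\phi^\star$ under $d_G$. Its clusters have diameter at most $2R$, so each contains at most one point of $C$.

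As in [6], map each optimal center $o$ to a center $\nu(o)\in C$ within distance $2R$. For every $x\in S$, send one unit of weight from $\pi(x)$ to $\nu(\phi^\star(x))$. These two points are within distance $\delta R+R+2R$. Each center of $C$ receives the weight of a union of fair clusters, so the distribution is fair. □

### 4.2 Step 2: Distributing the weights

Write $z_{t,c}=w(t)p_t(c)$, where $p_t$ lies in the probability simplex $X_t$ over $C_t$. There are $m=2|\Gamma||C|$ inequalities in (1). For an inequality $i$ concerning center $c$ and color $\ell$, let $T_i=\{t:c\in C_t\}$. For $t\in T_i$, define

$$a_{i,t}=(\mathbf 1[\ell\in col(t)]-\alpha_\ell)\,e_c\qquad\text{or}\qquad a_{i,t}=(\beta_\ell-\mathbf 1[\ell\in col(t)])\,e_c,$$

according to whether $i$ is an upper or a lower bound. Here $e_c$ is the unit vector of coordinate $c$. The distribution has violation $\lambda$ exactly when

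$$F_i(p):=\sum_{t\in T_i}w(t)\langle a_{i,t},p_t\rangle\le\lambda\qquad\text{for all } i.$$

All norms below are Euclidean. Observe that $\|a_{i,t}\|\le1$, that $|T_i|\le g$, and that $X_t$ has diameter at most $\sqrt2$.

Let $I_t=\{i:t\in T_i\}$ and $W_i=\sum_{t\in T_i}w(t)$, so that $|F_i(p)|\le W_i\le n$. Let $\tau_i$ be the largest power of two not exceeding $n/W_i$. We write $q^+=\max\{q,0\}$.

Algorithm 1 keeps a *debt* $q_i$ and a *priority* $M_i$ for each constraint. Each iteration picks a random input point and adjusts the distribution of its proxy so as to reduce the debts. Thus a coreset point is updated at a rate proportional to its weight. A debt that becomes large is erased, and the priority of its constraint is doubled.

---

**Algorithm 1:** BALANCE

**Input:** Starting point $p^0\in\prod_tX_t$, integer $H\ge1$

**Output:** Average iterate $\bar p$ and last iterate $p^{end}$

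Set $p\leftarrow p^0$, and $q_i\leftarrow0$, $M_i\leftarrow1$ for all $i$.

**For** $s=1,\dots,Hn$:

- **(a)** For all $i$, set $q_i\leftarrow q_i+F_i(p)/n$.
- **(b)** Draw $x\in S$ uniformly, and let $t=\pi(x)$. Compute
 $$u_t=\sum_{i\in I_t}M_iq_i^+a_{i,t},\qquad \mu_t=\sum_{i\in I_t}M_i.$$
 Let $p'$ be the projection of $p_t-u_t/\mu_t$ onto $X_t$. For $i\in I_t$, set $q_i\leftarrow q_i+\langle a_{i,t},p'-p_t\rangle$. Then set $p_t\leftarrow p'$.
- **(c)** *Inspect* each $i$ such that $i\in I_t$ or $\tau_i$ divides $s$. If $q_i\ge2\sqrt g$, *reset* it by setting $q_i\leftarrow0$ and $M_i\leftarrow2M_i$.

**Return** the average $\bar p$ of the $Hn$ values of $p$ used in (a), and the final value $p^{end}$.

---

The central point of the analysis is that an erased debt pays for the doubling of its priority. The priorities therefore stay small, however long the algorithm runs.

LEMMA 4.3. *If a fair distribution exists, then the final priorities satisfy $\mathbb E[\sum_iM_i]\le2m$.*

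PROOF. Fix $p^\star$ with $F_i(p^\star)\le0$ for all $i$. Define

$$E_i=\frac12\sum_{t\in T_i}\|p_t-p_t^\star\|^2\le g,\qquad \Phi=\sum_iM_i\Big(\tfrac12(q_i^+)^2+E_i+g\Big).$$

We show that an iteration does not increase $\Phi$ in expectation, conditionally on the past. In what follows, $q_i$ is the debt after (a), and $u_t,\mu_t$ are defined by the formulas in (b) for *every* $t\in T$.

The function $\frac12(q^+)^2$ is convex, with derivative $q^+$. Hence (a) increases $\Phi$ by at most

$$\frac1n\sum_iM_iq_i^+F_i(p)=\sum_t\frac{w(t)}n\langle u_t,p_t\rangle. \tag{2}$$

Suppose that (b) selects $t$, and let $v=p'-p_t$. Since $q^+$ is 1-Lipschitz and $\|a_{i,t}\|\le1$, the debt terms of $\Phi$ increase by at most

$$\langle u_t,v\rangle+\tfrac12\mu_t\|v\|^2.$$

The projection satisfies $\langle v+u_t/\mu_t,\;p_t^\star-p'\rangle\ge0$. Therefore $\sum_iM_iE_i$ increases by

$$\mu_t\langle v,p'-p_t^\star\rangle-\tfrac12\mu_t\|v\|^2\ \le\ \langle u_t,p_t^\star-p'\rangle-\tfrac12\mu_t\|v\|^2.$$

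In total, (b) increases $\Phi$ by at most $\langle u_t,p_t^\star-p_t\rangle$. The point $t$ is selected with probability $w(t)/n$. Adding (2), the expected increase due to (a) and (b) is at most

$$\sum_t\frac{w(t)}n\langle u_t,p_t^\star\rangle=\frac1n\sum_iM_iq_i^+F_i(p^\star)\le0.$$

A reset in (c) replaces a term of value at least $M_i(3g+E_i)$ by one of value $2M_i(g+E_i)$. This is no increase, because $E_i\le g$.

Initially $\Phi\le2gm$, and at all times $\Phi\ge g\sum_iM_i$. The lemma follows. □

The bound on the sum of the priorities gives control of every single constraint. For $\zeta\in(0,1)$, let

$$Q=(2\sqrt g+3)\log_2(4m/\zeta).$$

LEMMA 4.4. *If a fair distribution exists, then with probability at least $1-\zeta$ all constraints $i$ satisfy*

$$H\,F_i(\bar p)+\sum_{t\in T_i}\langle a_{i,t},p_t^{end}-p_t^0\rangle\le Q. \tag{3}$$

PROOF. By Lemma 4.3 and Markov's inequality, $\sum_iM_i\le2m/\zeta$ with probability at least $1-\zeta$. In that event, each constraint is reset at most $\log_2(2m/\zeta)$ times.

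Initially, and after each inspection of $i$, we have $q_i<2\sqrt g$. Up to the next inspection, (a) is executed at most $\tau_i$ times, adding at most $\tau_iW_i/n\le1$ to $q_i$. In the same period, (b) changes $q_i$ at most once, adding at most $\sqrt2$. Thus $q_i<2\sqrt g+3$ at all times.

The left side of (3) is the sum of all changes made to $q_i$ in (a) and (b). It therefore equals the final debt plus the erased debts. These are at most $\log_2(4m/\zeta)$ numbers, each smaller than $2\sqrt g+3$. □

Step 2 runs BALANCE twice, with $H=\lceil2Q\rceil$. The first run starts anywhere, and the second starts at the average iterate of the first. From the vectors $p^0,\bar p,p^{end}$ of the second run we form

$$\hat p_t=\frac1{H+1}\left(H\bar p_t+\frac1{w(t)}p_t^{end}+\Big(1-\frac1{w(t)}\Big)p_t^0\right).$$

Since $w(t)\ge1$, this is a convex combination, so $\hat p_t\in X_t$. The guess *succeeds* if $F_i(\hat p)\le1$ for all $i$, which we check directly.

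LEMMA 4.5. *If $R\ge OPT_G$, the guess succeeds with probability at least $1-2\zeta$. For every guess, Step 2 takes time $2^{O(D)}|\Gamma|\sqrt g\;n\log(4m/\zeta)$.*

PROOF. By Lemmas 4.2 and 4.4, inequality (3) holds in both runs with probability at least $1-2\zeta$. In the first run, it gives

$$F_i(\bar p)\le\frac{Q+\sqrt2\,g}{H}\le\frac12+\sqrt g\le Q.$$

So the second run starts with $F_i(p^0)\le Q$. By linearity, $(H+1)F_i(\hat p)$ is the left side of (3) for the second run plus $F_i(p^0)$. It is therefore at most $2Q\le H$.

For the running time, (a) is performed lazily. We maintain each $F_i(p)$, which changes only when the selected point lies in $T_i$. Between accesses, $q_i$ changes by the same amount in every iteration, so a time stamp lets us update it in constant time. The sums defining $\bar p_t$ are maintained in the same way.

Each $a_{i,t}$ has at most one nonzero entry, $|I_t|\le2|\Gamma|16^D$, and projecting onto $X_t$ amounts to sorting $|C_t|$ numbers. Thus an iteration costs $2^{O(D)}|\Gamma|$, apart from the periodic inspections. These take constant amortized time each if the constraints are grouped by $\tau_i$, and their number is at most

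$$\sum_i\frac{Hn}{\tau_i}\le2H\sum_iW_i=2H\sum_tw(t)|I_t|\le4Hn|\Gamma|16^D.$$

The bound follows from $H=O(\sqrt g\log(4m/\zeta))$. □

### 4.3 Step 3: Rounding and assignment

The rounding used in [6, 9] solves a sequence of further LPs. We replace them by linear systems whose size does not depend on $n$ or $k$.

LEMMA 4.6. *A distribution with violation 1 can be turned into an integral one with violation $3\Delta+4$ in time $|\Gamma|^3(2D)^{O(D)}n\log n$.*

PROOF. Call a variable *fractional* if its current value is not an integer. Let $f(c)$ count the fractional variables $z_{t,c}$ at center $c$, and let $f(U)=\sum_{c\in U}f(c)$. A sum $Z_c$ is *guarded* if it contains at least 3 fractional variables. A sum $Z_{c,\ell}$ is guarded if it contains at least $3\Delta+2$.

A center $c$ has at most $\frac25f(c)$ guarded sums. Indeed, if $f(c)<3\Delta+2$, only $Z_c$ can be guarded, and the count is at most $f(c)/3$. Otherwise, each variable occurs in at most $\Delta$ color sums, so the count is at most

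$$1+\frac{\Delta f(c)}{3\Delta+2}\le\frac{\Delta+1}{3\Delta+2}f(c)\le\frac25f(c).$$

*Moves.* Let $A$ be a set of coreset points, each having a fractional variable, and let $V(A)$ be the set of their fractional variables. Since the weights are integers, $|V(A)|\ge2|A|$. Call $A$ *free* if fewer than $|V(A)|/2$ guarded sums contain a variable of $V(A)$.

If $A$ is free, preserving these sums and the weights of the points of $A$ imposes fewer than $|V(A)|$ homogeneous equations on a change of $V(A)$. So there is a nonzero solution. A *move* follows this direction until a variable first becomes integral. Integral variables are never changed again, and each variable stays between the floor and the ceiling of its initial value.

*Finding a small free set.* Call two centers adjacent if they belong to a common set $C_t$, and hence are within $d_G$-distance $8R$. Choose $c$ maximizing $f(c)$, and suppose $f(c)>0$. Let $U_r$ be the set of centers within $r$ adjacency steps of $c$. By Fact 2, $|U_r|\le(32r)^D$ for $r\ge1$. There are two cases.

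1. Suppose $f(c)>(|\Gamma|+1)|U_1|$. Let $A$ consist of $(|\Gamma|+1)|U_1|+1$ points having a fractional variable at $c$. Every sum meeting $V(A)$ belongs to a center of $U_1$. There are fewer than $|A|\le|V(A)|/2$ such sums, so $A$ is free.

2. Otherwise, every center has at most $(|\Gamma|+1)32^D$ fractional variables. Take the least $r\ge0$ with $f(U_{r+1})<\frac54f(U_r)$. If $r\ge1$, then
 $$(5/4)^rf(c)\le f(U_r)\le(32r)^Df(c),$$
 so $r=O(D\log(2D))$. Let $A$ consist of all points having a fractional variable at a center of $U_r$. The variables of $V(A)$ all lie at centers of $U_{r+1}$. The number of guarded sums meeting them is at most
 $$\tfrac25f(U_{r+1})<\tfrac12f(U_r)\le\tfrac12|V(A)|,$$
 so $A$ is free.

*Time.* In both cases, $|V(A)|\le|\Gamma|(2D)^{O(D)}$. We store the adjacency lists, a list of fractional variables for each center, a counter for each sum, and a heap on the values $f(c)$. Finding $A$ and performing a move by Gaussian elimination then costs $|\Gamma|^3(2D)^{O(D)}$, plus $O(\log n)$ for each variable that becomes integral. There are at most $16^Dn$ variables, and hence at most that many moves.

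*Violation.* A sum does not change while it is guarded. From the first moment it is unguarded, each of its remaining fractional variables changes by less than 1 in total. Thus $Z_c$ changes by at most 2, and $Z_{c,\ell}$ by at most $3\Delta+1$. Since $\alpha_\ell,\beta_\ell\le1$, the final violation is at most $1+2+(3\Delta+1)$. □

Given the integral distribution, we assign $z_{t,c}$ of the points of $\pi^{-1}(t)$ to $c$, as in [9]. This preserves all color counts. Since $d\le d_G$, the resulting radius is at most $(3+2\delta)R$.

### 4.4 Putting the steps together

It remains to choose the guesses. Let $\mathcal R$ consist of the numbers $(1+\delta)^j\,\mathrm{len}(e)$, where $e$ is an edge of $G$ and $0\le j\le\lceil\log_{1+\delta}n\rceil$. We sort $\mathcal R$ and perform a binary search, moving down after a success and up after a failure. The search makes at most $P=O(\log(n/\delta))$ probes, and we set $\zeta=1/(2nP)$. Step 3 is applied to the smallest successful guess. If no guess succeeds, we return $S$ as one cluster.

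THEOREM 4.7. *For every $k$, the algorithm returns a clustering with additive violation at most $3\Delta+4$. With probability at least $1-1/n$, its radius is at most $(3+\varepsilon)OPT_{fair}$. The expected running time is*

$$|\Gamma|^3\sqrt{|C_S|}\;(2D/\varepsilon)^{O(D)}\cdot n\log^2n.$$

PROOF. The violation bound always holds, by Lemma 4.6 and because $S$ is fair as a single cluster.

The value $OPT_G$ is the length of a simple path in $G$. If $e$ is the longest edge of this path, then $\mathrm{len}(e)\le OPT_G\le n\cdot\mathrm{len}(e)$. Hence $\mathcal R$ contains a value $R^\star$ with $OPT_G\le R^\star\le(1+\delta)OPT_G$.

By Lemma 4.5, with probability at least $1-1/n$ every probe with $R\ge OPT_G$ succeeds. The search then finds a successful guess $R\le R^\star$, whatever happens at smaller guesses. The radius is at most

$$(3+2\delta)(1+\delta)^2OPT_{fair}\le(3+10\delta)OPT_{fair}=(3+\varepsilon)OPT_{fair}.$$

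Building $G$ and sorting $\mathcal R$ take expected time $\delta^{-O(D)}n\log^2n$. By Lemmas 4.1 and 4.5, and since $m\le2n|\Gamma|$, each of the $P$ probes costs

$$|\Gamma|\sqrt{|C_S|}\;\delta^{-O(D)}\,n\log(n|\Gamma|/\delta).$$

Adding the cost of Lemma 4.6 gives the stated bound. □

Since $|C_S|\le n$, the time for constant $D$ and $\varepsilon$ is $O(|\Gamma|^3n^{3/2}\log^2n)$ even when the groups are numerous and overlap arbitrarily.

## 5 HARDNESS OF WEIGHTED INSTANCES

Step 2 takes time proportional to the total weight of the coreset. We now show that time near-linear in its size, and polylogarithmic in its weight, would imply a major advance in linear programming.

A *sparse system of size $N$* consists of a matrix $A$ and a vector $b$ with the following properties:

- $A$ has $N$ rows and columns in total, entries in $\{-1,0,1\}$, and between one and four nonzero entries in each row and column;
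- $b$ has entries in $[-4,4]$;
- some $x$ with $\|x\|_\infty\le1$ satisfies $Ax\ge b$.

An *$\eta$-solution* is a vector $x$ with $Ax\ge b-\eta\mathbf 1$.

This is a normal form for feasible LPs with polynomially bounded integer coefficients and polynomially bounded solutions. One scales the variables, expands the coefficients in binary as in [13, 17], splits long rows using partial sums, and splits long columns using copies of variables. The number of nonzero entries grows by a logarithmic factor, and the required accuracy by a polynomial one. We know of no algorithm for such systems that is subquadratic in $N$ and polylogarithmic in $1/\eta$.

We first lay out the graph of a system in constant dimension.

LEMMA 5.1. *Fix an integer $h\ge1$. Consider a graph with $O(N)$ vertices whose edges have types in $\{1,2,3,4\}$, with distinct types at each vertex. It can be drawn in the grid $\mathbb Z^{h+3}$, with vertices at distinct grid points and edges as internally disjoint grid paths of length at least 3 that avoid all other vertices. The expected total length and the expected construction time are $O(N^{1+2/h})$. The total length is always $O(N^2)$.*

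PROOF. Choose $L=\Theta(N^{1/h})$ so that $L^h$ is at least 8 and at least the number of vertices. Place the vertices in $[L]^h$ by a uniformly random injection $\psi$. Route each edge $e$ along the path $P_e$ that corrects the coordinates one at a time, in a fixed order. Two edges *conflict* if their paths share a point.

If the endpoints of an edge were independent and uniform, its path would lie in $h$ axis-parallel lines, each uniform among the lines of its direction. It would then contain a given point with probability at most $hL^{1-h}$. Two edges with four independent endpoints would share at most $h^2L^{2-h}$ points in expectation. Conditioning on the four positions being distinct multiplies this by at most 4.

There are also $O(N)$ pairs of edges with a common endpoint, each sharing $O(L)$ points. Summed over all pairs, the expected number of shared points is therefore $O(NL^2)$. We list the conflicts in this expected time. We then greedily give each edge a *level* $l_e\ge1$, at most one more than its number of conflicts, so that conflicting edges have different levels.

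Let $o_1,\dots,o_4$ be the four unit vectors of $\mathbb Z^2$, and write $\mathbb Z^{h+3}=\mathbb Z^h\times\mathbb Z\times\mathbb Z^2$. Place vertex $u$ at $(\psi(u),0,0)$. An edge $e=\{u,u'\}$ of type $\tau$ first follows

$$(\psi(u),0,0)\to(\psi(u),0,o_\tau)\to(\psi(u),l_e,o_\tau)\to(\psi(u),l_e,0).$$

It then follows $P_e\times\{l_e\}\times\{0\}$, and descends to $u'$ symmetrically.

A point with nonzero last component determines a vertex and a type, and hence the edge. Any other internal point lies on only one path, by the choice of levels. The path of $e$ has length $O(L+l_e)$, and $l_e=O(N)$, which gives both length bounds. □

THEOREM 5.2. *Fix integers $\rho,\lambda,h\ge1$. Given a sparse system of size $N$ and $\eta\in(0,1)$, one can construct a weighted instance of fair $k$-center in Euclidean $\mathbb R^{h+3}$, with 16 colors and weights $O(N^2/\eta)$, such that:*

1. *the instance has an integral fair distribution of radius at most 1;*
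2. *from any distribution of radius at most $\rho$ and violation at most $\lambda$, even a fractional one, an $\eta$-solution can be computed in linear time.*

*The expected number of points and the expected construction time are $O(N^{1+2/h})$.*

PROOF. *Locations.* Form the bipartite graph of variables and rows, with an edge for each nonzero entry of $A$. Attach dummy leaves so that every variable has degree exactly four. A bipartite graph of maximum degree four has a proper 4-edge-coloring, computable in linear time by Euler partitions [14]. This gives each edge $e$ a type $\tau(e)$.

Draw the graph by Lemma 5.1 and scale the drawing by $\rho+1$. Call the scaled paths *wires* and the scaled vertices *junctions*. The locations of the instance are all integer points on the wires. Let $k$ be their number, and set

$$\Lambda=\lceil(6+10\lambda k)/\eta\rceil.$$

*Colors.* Let $\Gamma=\{-1,1\}^4$, with $\beta_\sigma=1/2$ and $\alpha_\sigma=1$ for all $\sigma\in\Gamma$. Encode a color combination by the vector in $\{-1,1\}^\Gamma$ that is positive exactly at its colors. A cluster has violation $\lambda$ exactly when the weighted sum of its vectors is at least $-2\lambda$ in every coordinate. It is fair exactly when this sum is nonnegative.

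*Points.* For a type $\tau$, define $v_\tau\in\{-1,1\}^\Gamma$ by $v_\tau(\sigma)=\sigma_\tau$. At every location of a wire of type $\tau$, endpoints included, place two points of weight $\Lambda$ with vectors $v_\tau$ and $-v_\tau$. We call these the points of the wire.

At each junction $u$, place additional points whose weighted vector sum is $y_u$. We set $y_u(\sigma)=4\Lambda$, with two exceptions.

- If $u$ is a variable, then $y_u(\sigma)=0$ for the six *balanced* colors, namely those with $\sum_\tau\sigma_\tau=0$.
- If $u$ is row $i$, fix a color $\sigma^i$ with $\sigma^i_{\tau(e)}=A_{ij}$ for every edge $e=\{i,j\}$. Let $y_u(\sigma^i)$ be an even integer in $[4-\Lambda b_i,\ 6-\Lambda b_i]$.

All entries of $y_u$ are even. Each vector $\pm2e_\sigma$ is the sum of two sign vectors that agree only at $\sigma$, and both can be chosen to have a positive entry. So at most 32 points, of weight $O(\Lambda)$ and with nonempty color combinations, realize $y_u$.

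*Proof of 1.* Let $Ax\ge b$ with $\|x\|_\infty\le1$. For each edge $e$ at variable $j$, put $f_e=\lfloor\Lambda x_j\rfloor$, so that $|f_e|\le\Lambda$. Make every location a center, and orient each wire away from its variable. Along wire $e$, each location except the last sends to the next one $|f_e|$ units of its point with vector $\mathrm{sign}(f_e)v_{\tau(e)}$. All other weight stays where it is.

The radius is at most 1, and the clusters in the interior of a wire have vector sum zero. The cluster at a junction $u$ has sum

$$y_u\mp\sum_{e\ni u}f_e\,v_{\tau(e)}, \tag{4}$$

with the minus sign for variables and the plus sign otherwise. The coordinates where $y_u$ was set to $4\Lambda$ are nonnegative. At a variable, the balanced coordinates are zero, because its four values $f_e$ are equal. At row $i$, coordinate $\sigma^i$ is at least

$$4-\Lambda b_i+\sum_jA_{ij}\lfloor\Lambda x_j\rfloor\ge0.$$

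Hence the distribution is fair.

*Proof of 2.* Cut each wire in the middle, giving a middle location to either side. The *territory* of $u$ consists of its junction and its incident half-wires.

Scaled grid edges without a common endpoint are more than $\rho$ apart. So a location within distance $\rho$ of the wire $\{u,u'\}$ lies on that wire or on a grid edge incident to $u$ or $u'$. It follows that the points of this wire send their weight only to the territories of $u$ and $u'$. Likewise, the additional points at a junction send their weight only to its own territory.

The points of wire $e$ have total vector zero. They therefore contribute $-f_ev_{\tau(e)}$ to the territory of its variable and $f_ev_{\tau(e)}$ to the other territory, for a real number $f_e$ that we read from the distribution. Thus (4) is now the vector sum over all clusters in the territory of $u$. There are at most $k$ such clusters, so each coordinate of (4) is at least $-2\lambda k$.

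Consider a variable $j$, and let $f_1,\dots,f_4$ be the values on its edges, indexed by type. The balanced colors are closed under negation, so

$$\Big|\sum_\tau\sigma_\tau f_\tau\Big|\le2\lambda k\qquad\text{for every balanced }\sigma.$$

For $\tau\ne1$, average over the two balanced colors with $\sigma_1=1$ and $\sigma_\tau=-1$. This gives $|f_1-f_\tau|\le2\lambda k$. Define $x_j=f_1/\Lambda$.

At row $i$, coordinate $\sigma^i$ gives $\sum_jA_{ij}f_{\{i,j\}}\ge\Lambda b_i-6-2\lambda k$. Replacing each of the at most four values $f_{\{i,j\}}$ by $\Lambda x_j$ loses at most $8\lambda k$. Hence

$$(Ax)_i\ge b_i-\frac{6+10\lambda k}{\Lambda}\ge b_i-\eta.$$

The bounds on size, time and weights follow from Lemma 5.1. □

COROLLARY 5.3. *Fix $a\geq 1$ and integers $\rho,\lambda\ge1$. Suppose that, in every fixed Euclidean dimension, weighted fair $k$-center with 16 colors has a $\rho$ approximation with violation $\lambda$ running in time $|T|^a\,\mathrm{polylog}(W)$, where $W$ is the total weight. Then, for every $\theta>0$, an $\eta$-solution of a sparse system of size $N$ can be found in expected time $N^{a+\theta}\,\mathrm{polylog}(N/\eta)$.*

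PROOF. Choose $h\ge2a/\theta$. Repeat the construction of Theorem 5.2 until the instance has $O(N^{1+2/h})$ points, which takes an expected constant number of trials by Markov's inequality. By item 1, the assumed algorithm returns a distribution of radius at most $\rho$. By item 2, this yields an $\eta$-solution. □

Since item 2 allows fractional distributions, the reduction also applies to the weight distribution LP of [9] itself, with all locations as centers and radius guess 1. There is no conflict with Theorem 4.7, because the total weight of these instances grows linearly in $1/\eta$. In a coreset built from $n$ input points, the total weight is $n$, and time proportional to it has already been spent reading the input.
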